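# Peng's Q(λ) with Replay: A Sharp Threshold for Offline-to-Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng's Q(λ) (PQL) and uncorrected $n$-step returns are trained on replay buffers, which pool trajectories from many policies. Their convergence theory assumes a single Markov behavior policy at each iteration. We show that this difference is decisive. We study a tabular agent that keeps all its data, fits its critic exactly, and acts greedily with uniform exploring starts. Let $\beta$ be the contraction rate of the PQL operator. For $\lambda\le1/2$, the agent converges to an optimal policy from every offline dataset if $\beta+\gamma\lambda<1$. For every $\lambda$ with $\beta+\gamma\lambda>1$, it can suffer infinitely many performance drops. At $\gamma=0.99$, this includes all $\lambda\in[0.0103,0.9998]$, and the same theorem covers $n$-step returns with $2\le n\le458$. Above the threshold, the learning process can simulate any space-bounded computation. Deciding whether fine-tuning ever produces an unsafe policy is therefore PSPACE-hard. Maximizing over data sources, instead of pooling them, restores monotone improvement for every $\lambda$.

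## 1 Introduction

Uncorrected multi-step returns are widely used in reinforcement learning (RL) because they propagate rewards quickly and need no behavior probabilities (Hessel et al., 2018; Fedus et al., 2020). Kim and Oh (2026) bring one such return, PQL, to offline RL. They pre-train a conservative critic, fine-tune it online with plain PQL, and observe steady improvement with little or no initial drop.

The theory behind this method is due to Kozuno et al. (2021). They prove that PQL finds an optimal policy when the behavior policy is a *state-wise* average of past greedy policies. A replay buffer averages *whole trajectories*, so what follows a state-action pair in the buffer depends on which policies visited that pair. This raises a question:

> *Does PQL find an optimal policy when it learns from an actual replay buffer?*

There is good reason to expect so. On every fixed buffer, the operator is a monotone contraction. Every old trajectory eventually has negligible weight, and every new one comes from a greedy policy. If convergence can fail nevertheless, a second question follows:

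> *Can we check in advance that fine-tuning will be safe?*

The answers depend on the quantity $\beta+\gamma\lambda$. Our contributions are as follows.

- We prove almost-sure convergence below an explicit threshold, for every offline dataset and refitting schedule (Theorem 1).
- We prove that performance can oscillate forever when $\beta+\gamma\lambda>1$ (Theorem 2). The result holds for every mixture of uncorrected $n$-step returns. It involves no function approximation, step sizes, or adversarial sampling. The two theorems match for PQL when $\lambda\le1/2$, and also when $\gamma\ge0.77$ and $\lambda\le\gamma$.
- We prove that, under the same condition, predicting the safety of fine-tuning is PSPACE-hard (Theorem 3).
- We show that PQL with replay never converges to a wrong limit, and we give a modification that removes the oscillation (Propositions 2 and 3).

## 2 Related Work

**Multi-step Operators.** PQL was introduced by Peng and Williams (1994), and Harutyunyan et al. (2016) identified its fixed point. Kozuno et al. (2021) analyze fixed and state-wise averaged behavior, and list the convergence of uncorrected $n$-step returns as unknown. The guarantees of Kim and Oh (2026) also use one Markov behavior policy. Corrected operators such as Retrace (Munos et al., 2016) remove the bias by cutting traces. These analyses do not cover uncorrected returns on pooled trajectories.

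**Optimistic Policy Iteration.** Synchronous optimistic policy iteration converges (Tsitsiklis, 2002), while asynchronous Monte Carlo versions can fail (Bertsekas and Tsitsiklis, 1996, Example 5.12). Delattre and Fournier (2026) prove convergence of first-visit Monte Carlo control for $\gamma<1/2$. The closest negative results are those of Oliviers and Vinnicombe (2026), whose Monte Carlo counterexamples choose the start distribution as a function of the current estimate. The idea of keeping estimates stale through unequal visit frequencies comes from this literature. In our setting the targets bootstrap and are all recomputed at each fit. The start distribution is uniform, so the agent's own choices must create the unequal frequencies.

**Complexity of Learning Dynamics.** Fearnley and Savani (2015) embed circuit iteration in policy iteration with Dantzig's rule. Andrade et al. (2023) embed Turing machines in no-regret dynamics. Our reduction follows this approach, with the memory stored in a replay buffer.

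## 3 Preliminaries

### 3.1 Markov Decision Process

We consider a finite Markov decision process (MDP) with rewards $r(s,a)$, transition kernel $\mathcal P$, and discount $\gamma\in(0,1)$. Action sets may depend on the state. Every policy reaches a terminal state almost surely, so episode lengths have uniformly bounded moments. Rewards and values are zero after termination. We write $x=(s,a)$ for a pair and $V(s)=\max_aQ(s,a)$. The symbols $Q^\pi,V^\pi,Q^*,V^*$ and the Bellman operators $\mathcal T^\pi,\mathcal T^*$ have their usual meanings.

### 3.2 Off-policy Operators

Fix weights $w_n\ge0$ with $\sum_{n\ge1}w_n=1$. The *target* of a trajectory $\omega=(x_0,x_1,\dots)$ is

$$G(\omega;Q)=\sum_{n\ge1}w_n\Big(\sum_{t<n}\gamma^tr(x_t)+\gamma^nV(s_n)\Big).\tag{1}$$

Define

$$W_t=\sum_{n>t}w_n,\qquad \lambda=W_1=1-w_1,\qquad \beta=\sum_{n\ge1}w_n\gamma^n.$$

PQL has $w_n=(1-\lambda)\lambda^{n-1}$ with $\lambda\in[0,1)$, and $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$. We write $\mathcal T_\lambda^\mu Q$ for its expected target under a Markov policy $\mu$. The $n$-step return with $n\ge2$ has $\lambda=1$ and $\beta=\gamma^n$.

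### 3.3 Offline-to-Online RL

The buffer starts as an offline dataset of $b_0$ episodes. The *log* $L(x)$ of a pair $x$ is the empirical distribution of the episode suffixes that begin at a visit to $x$. Given a schedule $b_0<b_1<\cdots$, round $k$ of the *replay agent* has three parts.

1. Solve the following equation, with $Q_k=0$ on unvisited pairs:
$$Q_k(x)=\mathbb E_{\omega\sim L(x)}\,G(\omega;Q_k).\tag{2}$$
2. Choose a deterministic greedy policy $\pi_k$.
3. Add $b_{k+1}-b_k$ episodes to the buffer. Each starts at a uniformly random pair and then follows $\pi_k$.

Equation (2) has a unique solution, which is the limit of fitted Q-iteration with target (1). This is growing-batch RL (Lange et al., 2012). The schedule $b_{k+1}=b_k+1$ refits after every episode.

## 4 PQL with Replay

### 4.1 Towards Trajectory Replay

**Proposition 1 (Kozuno et al., 2021).** *Let $\pi_k$ be greedy for $Q_k$, let $\mu_k=\alpha\pi_k+(1-\alpha)\mu_{k-1}$ with $\alpha\in[1-\lambda,1]$, and let $Q_{k+1}=\mathcal T^{\mu_k}_\lambda Q_k$. Then $V^{\pi_k}\to V^*$.*

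**Interpretation for replay.** In Proposition 1, all pairs that lead to a state see the same behavior there. In a buffer, each pair remembers the behavior at the times when it was visited. An action may be logged while it looks good, after which its consequences are revalued downward. The pair that remembers this action then inherits an extra error. Such errors add up along a path and make still worse actions look good. Appendix A shows that one pass of this mechanism can multiply an error by nearly

$$\kappa=\frac{\beta-\gamma w_1}{1-\gamma},$$

and $\kappa>1$ exactly when $\beta+\gamma\lambda>1$.

### 4.2 Theoretical Analysis

All proofs are in the appendices. Put $\chi=\sum_{t\ge2}\gamma^t(W_t-w_1W_{t-1})_+$. This term vanishes for PQL with $\lambda\le1/2$, for its truncations, and for the two-step return.

**Theorem 1 (Convergence).** *If $\beta+\gamma\lambda+\chi<1$, then $Q_k\to Q^*$ almost surely for every MDP, offline dataset, and schedule. In particular, $\pi_k$ is eventually optimal.*

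**Theorem 2 (Recurring Performance Drops).** *Suppose $\beta+\gamma\lambda>1$, and let $\delta>0$. There are an MDP with rewards in $[-1,1]$ and at most two actions per state, a state $s^\circ$, and finitely many deterministic logging policies with prescribed episode counts, for which the following holds. For every schedule with $b_{k+1}\le2b_k$, with probability at least $1-\delta$,*

$$V^{\pi_k}(s^\circ)=0\ \text{ infinitely often}\qquad\text{and}\qquad V^{\pi_k}(s^\circ)\le-\tfrac12\ \text{ infinitely often}.$$

Call a map $\Phi:\{0,1\}^D\to\{0,1\}^D$ *local* if each output bit depends on a bounded number of input bits.

**Theorem 3 (Hardness of Predicting Safety).** *Fix $\gamma$ and $(w_n)$ with $\beta+\gamma\lambda>1$. From a local map $\Phi$ and an input $\xi$, one can construct in polynomial time an MDP, states $s_0,s_\dagger$, and logging policies with polynomial episode counts, for which the following holds. For every schedule with $b_{k+1}\le2b_k$, with probability at least $0.99$,*

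$$\text{some }\pi_k\text{ can reach }s_\dagger\text{ from }s_0\iff\text{some iterate }\Phi^j(\xi),\ j\ge0,\text{ has first bit }1.$$

*Hence it is PSPACE-hard to distinguish whether the event on the left has probability at least $0.99$ or at most $0.01$.*

**Proposition 2 (No False Limit).** *For PQL with any $\lambda\in[0,1)$, almost surely, if $Q_k$ converges then its limit is $Q^*$.*

**Discussion of Theorems 1–3.** For PQL, the failure condition is

$$\gamma\lambda(1-\gamma\lambda)>1-\gamma.$$

Apart from equality, this is the exact criterion when $\lambda\le1/2$. It is also exact when $\gamma\ge0.77$ and $\lambda\le\gamma$, because it then holds on all of $[1/2,\gamma]$. The critical $\lambda$ is close to $1-\gamma$ for long horizons. At $\gamma=0.99$, Theorem 2 covers every nonzero $\lambda$ in the grid of Kim and Oh (2026), with or without their five-step truncation. For the two-step return, the critical discount is $(\sqrt5-1)/2$.

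Theorem 3 rules out an efficient exact safety test unless P = PSPACE, even when the MDP is known. A long safe run is no certificate either. If $\Phi$ simulates a counter, the first unsafe policy appears after a number of episodes that is doubly exponential in $D$.

### 4.3 Proposed Algorithm

The failure comes from averaging over sources. We can maximize over them instead, borrowing the idea of generalized policy improvement (Barreto et al., 2017) and highway operators (Wang et al., 2024).

**Algorithm 1 (Source-wise PQL).**

1. Label each episode by its source, meaning its offline logger or online round.
2. Solve (2) with the right side replaced by the maximum, over sources, of the mean PQL target within the source.
3. Collect a new source with the greedy policy, and repeat.

**Proposition 3 (Comparison to Every Behavior Policy).** *Let the sources follow Markov policies $\mu_j$, and suppose $\|Q-\max_j\mathcal T_\lambda^{\mu_j}Q\|_\infty\le\varepsilon$. Then a greedy policy $\pi$ satisfies*

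$$V^\pi(s)\ge\max_j\max_aQ^{\mu_j}(s,a)-\frac{3\varepsilon}{1-\gamma}\qquad\text{for all }s.$$

Here $\varepsilon$ accounts for the sampling error within sources. Up to this error, each policy is at least as good as every logger and every earlier policy, and $\|V^*-V^{\pi_k}\|_\infty$ contracts by $\gamma$ per round. No behavior probabilities are needed.

## 5 Conclusion

Uncorrected returns with replay can fail to converge although every fit solves a contraction exactly. For PQL in the usual parameter range, the threshold $\beta+\gamma\lambda=1$ separates guaranteed convergence from behavior that is PSPACE-hard to predict.

The results have three limitations. First, the region $1-\chi\le\beta+\gamma\lambda\le1$ remains open. Second, we do not treat buffers that discard old data. Third, the counterexamples are large, and the drop is measured at a designated state. They exclude a general guarantee but do not predict failure on benchmarks.

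## References

- Andrade, Frongillo, and Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.
- Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- Bertsekas and Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Delattre and Fournier. Markov decision processes: on the convergence of the Monte-Carlo first-visit algorithm. *SIAM J. Control Optim.*, 64(3), 2026.
- Fearnley and Savani. The complexity of the simplex method. *STOC*, 2015.
- Fedus et al. Revisiting fundamentals of experience replay. *ICML*, 2020.
- Harutyunyan, Bellemare, Stepleton, and Munos. Q(λ) with off-policy corrections. *ALT*, 2016.
- Hessel et al. Rainbow: combining improvements in deep reinforcement learning. *AAAI*, 2018.
- Kim and Oh. Peng's Q(λ) for conservative value estimation in offline reinforcement learning. *ICLR*, 2026. arXiv:2605.14779.
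- Kozuno et al. Revisiting Peng's Q(λ) for modern reinforcement learning. *ICML*, 2021.
- Lange, Gabel, and Riedmiller. Batch reinforcement learning. In *Reinforcement Learning: State-of-the-Art*, 2012.
- Munos, Stepleton, Harutyunyan, and Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.
- Oliviers and Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026.
- Peng and Williams. Incremental multi-step Q-learning. *ICML*, 1994.
- Tsitsiklis. On the convergence of optimistic policy iteration. *JMLR*, 2002.
- Tsitsiklis and Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
- Wang et al. Highway reinforcement learning. arXiv preprint, 2024.

## A Proof of Technical Lemmas for Theorems

Assume $\beta+\gamma\lambda>1$, so that $\lambda>0$. This appendix builds a periodic sequence of idealized changes to the logs. Appendix B makes the replay agent perform that sequence by itself.

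We use costs $c=-r$ and write $C=-Q$ and $e(s)=\min_aC(s,a)$. For any assignment of logs, (2) becomes

$$C(x)=\mathbb E_{L(x)}\Big[\sum_{t\ge0}\gamma^tW_t\,c(x_t)+\sum_{n\ge1}\gamma^nw_n\,e(s_n)\Big].\tag{3}$$

A state is *plain* if it has one action, of cost zero. We identify a plain state with its pair.

**Lemma 1.** *Let $B=\max|c|/(1-\gamma)$. Equation (3) has a unique solution, with $|C|\le B$. If $c\ge-1$, then $C\ge-1/(1-\gamma)$. Changing every log by at most $\eta$ in total variation changes $C$ by at most $2B\eta/(1-\gamma)$. The first state of a chain of $j$ plain states has $|e|\le\gamma^jB$.*

*Proof.* The right side of (3) is a monotone $\gamma$-contraction that preserves the stated ranges. Changing the logs changes it by at most $2B\eta$. The last claim follows by induction on $j$, applied to each $n$-step return. ∎

**Floods.** To *flood* a state is to run the greedy policy from it and replace the log of each pair on the route by the law of its suffix. Pairs declared *protected* keep their logs. A flood is *stable* if the greedy actions on its route are strict and stay unchanged when each replaced log is any mixture of its old and new values.

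**Banks.** The MDP contains two identical *banks*. Each consists of a *switch* $\sigma$ and a tree of *units*, defined below. The *main path* of a unit starts at its entry and takes the action `pass` until termination. The main path of a bank is that of its root unit.

At $\sigma$, the action `pay` costs $1$ and terminates. The action `pass` costs $0$, enters the other bank's root with probability $p$, and otherwise terminates. Whenever its log enters that bank, it follows the main path. A log through $\sigma$ is *charged* if it pays there and *blank* if it passes.

Lemmas 2 and 3 use the following hypothesis, which Lemma 4 verifies.

**(H)** On the other bank's main path, $e=0$ and `pass` is strictly greedy.

Under (H), $e(\sigma)=0$ and the switch passes.

**Seeds.** Let $\ell=\min\{n:w_n>0\}$ and $\rho=w_\ell\gamma^\ell$. A *link* reaches its destination in exactly $\ell$ transitions, through new plain states. Choose

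$$(1-\rho)\gamma\lambda<a<\gamma\lambda,\qquad 0<d<\rho\gamma\lambda a,\qquad 0<p<(1-\gamma)^2d.$$

A *seed* has entry $y$ and the following transitions.

| State | Action | Cost | Successor |
|---|---|---|---|
| $y$ | plain | $0$ | $s$ |
| $s$ | `pass` | $0$ | terminal |
| $s$ | `pay` | $d-\gamma^{\ell+1}a$ | $u$, by a link |
| $u$ | plain | $0$ | $g$ |
| $g$ | `left` | $0$ | $\sigma$ |
| $g$ | `right` | $a$ | $z$, by a link |
| $z$ | plain | $0$ | $\sigma$ |

The *right route* pays at $s$, goes right at $g$, and passes at $\sigma$. Its discounted cost is $d$. A seed is *dark* if its logs are as follows:

- the log of $y$ is the main path;
- the log of $(g,\texttt{left})$ is charged;
- the log of $z$ is a mixture of blank and charged;
- every other pair on the right route has that route as its log.

A dark seed is *ready* if $z$ is fully charged.

**Lemma 2 (Creating an Error).** *Under (H), a dark seed has $C(s,\texttt{pay})\ge d$ and $e(y)=e(s)=0$. Four stable floods take a ready seed to a configuration, called lit, with $e(s)=0$ and $e(y)=\gamma\lambda d$. One more stable flood makes it dark, with $z$ blank.*

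*Proof.* An interior state of a link is fewer than $\ell$ steps from the destination, so it does not bootstrap from the destination. If $f$ is the charged fraction of $z$, then (3) gives

$$e(z)=\gamma\lambda f,\qquad C(g,\texttt{left})=\gamma\lambda,\qquad C(g,\texttt{right})=a+\rho\gamma\lambda f.$$

Thus $g$ goes left at $f=1$ and right at $f=0$. At $f=0$, the logs and greedy actions after $(s,\texttt{pay})$ all agree with the right route, so $C(s,\texttt{pay})=d$. Monotonicity in $f$ proves the first claim.

The four floods are as follows.

1. Flood $u$, protecting $(g,\texttt{left})$. The log of $u$ now goes left and passes at $\sigma$.
2. Flood $z$. Now $e(g)=a$ and $e(u)=\gamma w_1a$, which is $\gamma\lambda a$ below the cost of the right route from $u$. Hence $C(s,\texttt{pay})=d-\rho\gamma\lambda a<0$.
3. Flood $y$, protecting $u$. The log of $y$ now follows the right route.
4. Flood $u$. This restores $C(s,\texttt{pay})=d$ and $e(s)=0$.

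In each flood, the logs that change do not affect any choice on the route. So the floods are stable.

The final log of $y$ would give $\gamma d$ if $e(s)$ were $d$. Since $e(s)=0$, it gives $\gamma d-\gamma w_1d=\gamma\lambda d$. Flooding $y$ once more restores its main path. ∎

A seed preceded by a chain of plain states is a unit. The logs of these states follow the main path. For a lit unit with main path $v_1,v_2,\dots$, define its *strength* by

$$F=\sum_{n\ge2}\gamma^nw_n\,e(v_{n-1}).$$

Placing $y$ at $v_{n-1}$, for some $n\ge2$ with $w_n>0$, gives a unit of positive strength.

**Lemma 3 (Amplification).** *Assume (H). From a unit $U$ of strength $F>0$ and any $\eta>0$, one can build a new unit with the following properties.*

1. *When it is dark, $e=0$ and `pass` is strictly greedy on its main path.*
2. *Stable floods take it from ready to lit, and then to dark with all states $z$ blank.*
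3. *When it is lit, $e\ge0$ on its main path, and $e(v_i)\ge(1-\eta)F/(1-\gamma)$ for $i\le1/\eta$.*

*In particular, its strength can exceed any given number below $\kappa F$.*

*Proof.* Take new states $s_1,\dots,s_L$, with entry $s_L$. The action `pass` costs zero and leads from $s_{l+1}$ to $s_l$. From $s_1$, it leads through plain states to a new seed in $J$ steps, where $J$ is a multiple of $\ell$ with $\gamma^J\gamma\lambda d<F$. For $l<L$, the action `pay` at $s_l$ costs $c_l>0$ and enters a separate copy $U_l$ of $U$.

The new unit is dark, or ready, if its parts are and all new pairs have logs that pass at every later choice. Property 1 follows from (3).

To light the unit, first light the seed. Then, for $l=1,\dots,L-1$, flood $s_{l+1}$ and light $U_l$. Let $E_0$ be $C(s_1,\texttt{pass})$ after the seed is lit. The choice of $J$ gives $0<E_0<F$. Let $E_l$ be $C(s_{l+1},\texttt{pass})$ after $U_l$ is lit. Choose the costs successively with $c_l\in(E_{l-1}-\zeta,E_{l-1})$, for a small $\zeta>0$.

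When $s_{l+1}$ is flooded, $U_l$ is still dark. So $C(s_l,\texttt{pay})=c_l<E_{l-1}$. Provided that $s_{l+1}$ passes, its new log pays at $s_l$ and follows the main path of $U_l$. After $U_l$ is lit,

$$E_l=\gamma w_1e(s_l)+\gamma\lambda c_l+F,\qquad c_l\le e(s_l)\le E_{l-1}.$$

Consequently,

$$\gamma E_{l-1}+F-\zeta\le E_l\le\gamma E_{l-1}+F.$$

With $\zeta=0$, this recursion increases strictly to $F/(1-\gamma)$. Take $L$ large and then $\zeta$ small. This gives property 3 and the ordering

$$0<c_1<E_0<F<c_2<E_1<c_3<\cdots<F/(1-\gamma).$$

It remains to check that $s_{l+1}$ passes throughout its flood. This is automatic at $s_L$. Elsewhere, the old log of `pass` has cost at most $\gamma\max(E_{l-1},F)$, and the new log has cost $\gamma c_l$. Both are below $C(s_{l+1},\texttt{pay})=c_{l+1}$. The flood is therefore stable, and it does not enter any part that is already lit.

To darken the unit, darken its parts and then flood $s_2,\dots,s_L$ in order. During the flood of $s_{l+1}$, passing costs at most $\gamma\lambda c_l$, which is less than paying. These floods are stable too.

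Finally, $\sum_{n\ge2}\gamma^nw_n=\beta-\gamma w_1$, which gives the claim about strength. ∎

Since $\kappa>1$, iterating Lemma 3 gives root units of arbitrarily large strength. A *turn* of bank $\mathsf A$, with the other bank denoted $\mathsf B$, consists of the following floods:

1. Light the root of $\mathsf A$.
2. Flood all states $g$ of $\mathsf B$.
3. Flood all states $z$ of $\mathsf B$.
4. Darken the root of $\mathsf A$.

**Lemma 4 (Periodicity).** *Take enough levels in Lemma 3. Suppose $\mathsf A$ is ready and $\mathsf B$ is dark with all states $z$ blank. Then (H) holds for $\mathsf A$ throughout its turn, all floods are stable, and the turn exchanges the roles of the banks. Every pair in the banks has its log replaced at least once in two consecutive turns.*

*Proof.* Set $e=0$ on the main paths of all units of $\mathsf B$. Solve (3) in $\mathsf A$, and then at the remaining states of $\mathsf B$. All costs are at least $-1$, so all these values are at least $-1/(1-\gamma)$.

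In the equations for $\mathsf B$, values from $\mathsf A$ have total weight at most $p$. By Lemma 2 and monotonicity, every seed of $\mathsf B$ satisfies

$$C(s,\texttt{pay})\ge d-\frac{p}{(1-\gamma)^2}>0.$$

The zero values therefore satisfy their own equations. Uniqueness proves (H).

When $\mathsf A$ is lit with strength $F$, the switch of $\mathsf B$ has $C(\sigma,\texttt{pass})\ge p\rho\,e(v_\ell)-O(1)$. A blank $z$ in $\mathsf B$ has $e(z)\ge pF-O(1)$, so $C(g,\texttt{right})\ge\rho pF-O(1)$. These constants do not depend on the number of levels.

With enough levels, the switch of $\mathsf B$ therefore pays. Each $g$ in $\mathsf B$ goes left, since $C(g,\texttt{left})\le\gamma$. Parts 2 and 3 of the turn are then stable and make $\mathsf B$ ready. The last claim follows by inspecting the routes. ∎

By (H), the greedy policy has no cycle during a turn. Hence an episode visits each pair at most once.

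**Reading the buffer.** A *cell* is a chain of $m$ plain states leading to a switch. Let $h_j$ be the probability that a renewal process with increments distributed as $(w_n)$ skips $j$. If it hits $j$, it skips $j+1$ with probability $\lambda$. So $h_j+h_{j+1}\ge\lambda$, and we can fix $m$ such that

$$h:=h_{m+1}\ge\lambda/2,\qquad 2BW_{m+1}\le h/100.$$

Suppose all logs in a cell have charged fraction $f$. Its *reading* $R$ is $\gamma^{-(m+1)}$ times the cost of a zero-cost pair that enters the cell and has the same mixture as its log.

**Lemma 5 (Tests).** *The reading is affine in $f$. It equals $hf$ under (H). It equals $1$ if $f=1$ and the switch pays. For $q\in(0,1)$ and $\vartheta\in(0,1)$, there is a two-action state whose greedy action decides whether $R>\vartheta$, with tolerance $h/20$. It sends an episode into the cell with probability at most $q$. The test tolerates sufficiently small errors in the bank and cell logs, and a sufficiently small relative error in the empirical frequency of $q$.*

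*Proof.* Unrolling (3) along the chain gives an affine function of $f$. At $f=1$, it equals $h+(1-h)e(\sigma)$. At $f=0$, it is zero under (H).

Give the test an action `yes` of cost $q\gamma^{m+1}\vartheta$. Give it an action `no` of cost zero that enters the cell with probability $q$. All other transitions lead, through a chain of $M$ plain states, to a successor of our choice for each action.

By Lemma 1, these chains contribute at most $\gamma^MB$ in absolute value. This is negligible relative to $q\gamma^{m+1}h$ for some $M=O(1+\log(1/q))$. Whatever the log of `no` does at and after the switch, the branch into the cell contributes $q\gamma^{m+1}(R\pm2BW_{m+1})$. Comparing the two actions proves the claim. Lemma 1 gives the tolerance to errors. ∎

## B Proof of Theorems

### B.1 Theorem 1

Let $E_k=Q^*-Q_k$, $e_k=V^*-V_k$, and $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. The errors are bounded, and $\min_aE_k(s,a)\le e_k(s)\le\max_aE_k(s,a)$.

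Almost surely, each pair has $\Omega(b_k)$ visits. Episode lengths have bounded second moments, so the martingale strong law applies to the bounded per-visit quantities below. Telescoping (1) with the Bellman equation gives

$$E_k(x)=\mathbb E_{L(x)}\Big[\sum_{n\ge1}\gamma^nw_ne_k(s_n)+\sum_{t\ge1}\gamma^tW_t\Delta(x_t)\Big]+o(1).\tag{4}$$

Since $\Delta\ge0$ and $\beta<1$, the negative parts of $E_k$ and $e_k$ tend to zero. Keeping only the term $n=1$ in (4) then gives $E_k\ge\gamma w_1\mathcal Pe_k-o(1)$. For the greedy pair $x=(s,\pi_k(s))$, this implies

$$\Delta(x)=e_k(s)-E_k(x)\le e_k(s)-\gamma w_1\mathcal Pe_k(x)+o(1).$$

Let $\bar e=\limsup_k\|E_k\|_\infty$. In a suffix collected in round $k$, every action after the first is greedy. Conditionally on the history up to its first pair,

$$\mathbb E\sum_{t\ge1}\gamma^tW_t\Delta(x_t)\le\mathbb E\Big[\gamma\lambda e_k(s_1)+\sum_{t\ge2}\gamma^t(W_t-w_1W_{t-1})e_k(s_t)\Big]+o(1).$$

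The right side is at most $(\gamma\lambda+\chi)\bar e+o(1)$. By the strong law, the same asymptotic bound holds for the buffer average, in which any finite set of episodes has vanishing weight. Equation (4) now gives $\bar e\le(\beta+\gamma\lambda+\chi)\bar e$. Hence $\bar e=0$. ∎

### B.2 Theorem 2

We add a controller that reads the buffer and directs episodes to the next flood.

**Steps and intensities.** List the floods of a turn as *steps*, counting each of parts 2 and 3 as one step. Insert an idle step between consecutive floods and three idle steps at each end. Let $P$ be the resulting number of steps. We number steps consecutively across turns.

Let $K$ be large and put $\iota=K^{-2P}$. Each step has a plain *leaf* state. The leaf moves to each state that the step floods with probability equal to an *intensity* divided by $Z$, and otherwise terminates. Here $Z$ bounds the number of destinations of a leaf. The intensity is $\iota$, with two exceptions:

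- it is $\iota K^{-5}$ for flood 3 of Lemma 2;
- it is $1$ for the states $g$ in part 2 of a turn.

**Timers.** Each bank has $P$ cells called *timers*, one for each step of its turn. They are charged during the preceding turn, at intensity $\iota$. The first timer is charged in part 2 of that turn, and the others in part 3.

If step $j$ charged the timer of step $i$, then steps $i$ and $i+1$ both send episodes into that timer at intensity $\iota K^{j-i}$. Let $T_i$ be the number of episodes spent so far in step $i$, and put $\tau_i=K^{i-j}T_j$.

**Controller.** A plain state $s_0$ leads to a decision tree of tests from Lemma 5, with $q=K^{-8P}$. The tree tests whether each timer is *high*, meaning $R>h/2$. It also tests whether each first timer is *spent*, meaning $R\le h/4$. A bank is *running* if its first timer is spent and its last is high.

The tree selects a running bank if there is one. Otherwise it selects a bank whose last timer is high. It then moves to the leaf of that bank's first high timer. Any remaining cases are assigned arbitrarily.

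Add copies of $s_0$ until all other pairs together have start probability between $q/2$ and $q$. An episode is *stray* if it starts elsewhere or enters a cell from a test. Stray episodes have probability $O(q)$.

**Offline data and sampling.** The offline dataset executes two turns. Its step $i$ consists of $T_i=\tau_i=NK^i$ episodes of a deterministic policy that selects leaf $i$ and takes the greedy actions of Lemma 4 in the banks.

Consider the counts of each starting pair, each transition out of a test, and each prescribed route out of a leaf. By Azuma's inequality and a union bound, for $N$ large the following holds with probability at least $1-\delta$. For every $b\ge N$, each count after $b$ episodes is within $b^{2/3}$ of the sum of its conditional probabilities. We work on this event. Choosing $N$ polynomially large in $K$, the size of the MDP, and $\log(1/\delta)$ makes these errors negligible below.

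Write $o(1)$ for quantities that vanish as $K/Z\to\infty$, uniformly over rounds.

**Induction.** We prove two statements by induction over rounds.

- **(i)** Step $i+1$ begins only after $T_i\ge\tau_i/2$. Step $i$ is executed only in rounds that begin with $T_i+T_{i+1}\le2\tau_i$.
- **(ii)** Every episode that is not stray follows its prescribed route.

Assume that both hold for the past.

*Durations.* We first check inductively that

$$\tau_i/2\le T_i\le5\tau_i\ \text{ for completed steps},\qquad K/10\le\tau_{i+1}/\tau_i\le10K.\tag{5}$$

A round of step $i$ begins with at most $2\tau_i+\sum_{j<i}T_j\le3\tau_i$ episodes in the buffer. It adds at most that many, so $T_i\le5\tau_i$. The ratio $\tau_{i+1}/\tau_i$ equals $K$ when the same step charged both timers. Otherwise it differs from $K$ only through the ratios $T_j/\tau_j$ of the two charging steps. This proves (5).

In particular, step $i$ never runs after step $i+2$ has begun. Because of the idle steps, two floods never interleave.

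*Logs.* Up to constant factors, a flood of intensity $\iota$ at step $i$ contributes $\iota\tau_i/Z$ suffixes to each pair on its route. By (5), this dominates all earlier contributions of intensity at most $\iota$. The two exceptional intensities implement the protections in Lemma 2:

- Flood 3 comes four steps after flood 1 and has $K^{-5}$ times its intensity. It is negligible at $u$. At $y$, it dominates all earlier floods, which came at least two steps before flood 1.
- The flood of intensity $1$ visits only $(g,\texttt{left})$ and $(\sigma,\texttt{pay})$. At $(g,\texttt{left})$ it dominates every flood of the next turn, since these come at most $2P-1$ steps later.

Episodes through timers add to the bank logs only suffixes that agree with the current ideal logs.

Every pair in a bank or cell has received its ideal log within the last two turns. This contribution is at least a constant times $K^{-4P-6}b_k/Z$, which dominates the $O(qb_k)$ stray visits.

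Hence every bank log is within $o(1)$ of its value in Lemma 4, with a mixture of old and new values on the route currently being flooded. Stability is a strict condition on finitely many compact families of logs. By Lemma 1, the greedy actions on the prescribed routes are therefore correct. The tests also have the accuracy stated in Lemma 5.

*Selection of the step.* Consider a turn of $\mathsf A$. By (H), its timer $i$ has reading $hf_i+o(1)$, where

$$f_i=\frac{\tau_i}{\tau_i+T_i+T_{i+1}}.\tag{6}$$

If this timer tests high, then $T_i+T_{i+1}\le2\tau_i$. If it does not, then $T_i+T_{i+1}\ge\tau_i/2$. So (i) holds provided that the tree selects the correct bank.

Before the third step of the turn, both banks are dark and (6) applies to both. If the last timer of $\mathsf B$ still tests high, then the first timer of $\mathsf A$ is not spent. The tree continues the last step of the preceding turn, as (i) allows. Otherwise the tree selects $\mathsf A$.

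From the third step on, $\mathsf A$ is running as long as its last timer is high. Meanwhile $\mathsf B$ is never running:

- Before its timers are recharged, its first and last timers are both blank up to $o(1)$. Their readings agree up to $o(1)$, so the first cannot be spent while the last is high.
- While the first timer is being charged, its reading lies between $1$ and that of the last, up to $o(1)$.
- From then until the other timers are charged, the first reads $1-o(1)$.
- Afterwards both are charged, and their readings agree again.

When the last timer of $\mathsf A$ stops testing high, all floods of the turn are complete, and the tree selects $\mathsf B$. This proves (i) and (ii) for the next round. By (5), each step ends after finitely many episodes, so there are infinitely many turns.

**Performance.** Let $s^\circ$ be the state $s_{L-1}$ of the root of $\mathsf A$. When $\mathsf A$ is dark, the greedy policy has cost zero from $s^\circ$. During the lighting flood of $s_L$, it pays $c_{L-1}$ and then follows a main path of cost zero.

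With enough levels and $\eta$ small in Lemma 3, $c_{L-1}$ is at least half the largest absolute cost. Dividing all costs by that largest cost completes the proof. ∎

### B.3 Theorem 3

Give each bank $D$ more cells. A charged cell stores $1$ and a blank cell stores $0$.

In part 3 of a turn, give the leaf $D+1$ more destinations, each of intensity $\iota$. Destination $i\le D$ is a constant-size decision tree that tests the active bank's bits on which $\Phi_i$ depends. It enters cell $i$ of the other bank if $\Phi_i=1$, and otherwise terminates. The last destination tests the active bank's first bit. If that bit is $1$, it moves to a plain state $s_\dagger$ that leads to termination. Otherwise it terminates directly.

After part 3, add one step that floods the active bank's $D$ cells, making them blank. Let the offline policies write $\xi$ in their second turn.

By (H), the active bank's bits are read correctly. The induction of Appendix B.2 applies unchanged. Thus online turn $j\ge0$ reads $\Phi^j(\xi)$ and writes $\Phi^{j+1}(\xi)$. Some greedy policy can reach $s_\dagger$ from $s_0$ exactly when one of these strings has first bit $1$.

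The banks, $m$, and $P$ do not depend on $D$, and $Z=O(D)$. So $K$ can be a large constant multiple of $D$. The MDP and the offline dataset then have polynomial size. All choices have strict margins, so the costs and probabilities can be rational with $O(\log D)$ bits.

One step of a polynomial-space Turing machine is a local map on a binary encoding of its configurations. We may arrange that the first bit becomes $1$ exactly upon acceptance. This proves PSPACE-hardness. ∎

### B.4 Propositions 2 and 3

*Proof of Proposition 2.* Suppose $Q_k\to Q$, and put $\psi=\mathcal T^*Q-Q$. For large $k$, the policy $\pi_k$ is greedy for $Q$. Telescoping (1) in (2) gives, for every pair $x$,

$$\sum_{\text{suffixes from }x}\ \sum_{t\ge0}(\gamma\lambda)^t\psi(x_t)=o(b_k).$$

The transition noise is linear in $V$, so the strong law applies to its finitely many coefficients even though $V$ is random.

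Multiply by $\psi(x)$ and sum over $x$. As in the analysis of TD(λ) (Tsitsiklis and Van Roy, 1997), the result is a positive quadratic form. Indeed, the matrix $((\gamma\lambda)^{|i-j|})_{i,j}$ is positive semidefinite, so each episode contributes

$$\sum_{i\le j}(\gamma\lambda)^{j-i}\psi(x_i)\psi(x_j)\ge\frac12\sum_i\psi(x_i)^2.$$

Every pair has $\Omega(b_k)$ visits. Hence $\psi=0$ and $Q=Q^*$. ∎

*Proof of Proposition 3.* Put $G_j=\mathcal T_\lambda^{\mu_j}Q$, so that $G_j\le Q+\varepsilon$. Write $\mu_jG_j$ for the average of $G_j(s,\cdot)$ under $\mu_j$. The PQL recursion gives

$$G_j=r+\gamma\mathcal P\big[(1-\lambda)V+\lambda\mu_jG_j\big]\le\mathcal T^*Q+\varepsilon.$$

Thus $Q\le\mathcal T^\pi Q+2\varepsilon$, and $V^\pi\ge V-2\varepsilon/(1-\gamma)$.

Also $Q\ge G_j-\varepsilon\ge\sum_nw_n(\mathcal T^{\mu_j})^nQ-\varepsilon$. The last operator is a monotone $\beta$-contraction with fixed point $Q^{\mu_j}$. Therefore $Q\ge Q^{\mu_j}-\varepsilon/(1-\beta)$. Combining the two bounds and using $\beta\le\gamma$ proves the claim. ∎
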